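# A short proof of the Semenov–Terkel convergence theorem for a stochastic Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenov and Terkel (2003) located the limit of a supermartingale that is bounded from below and accompanied by a control process. They assume two conditions near every value outside a target set. Unless the control is very low, the supermartingale has a fixed chance of moving (the A-condition). A low control drifts upwards, with bounded mean overshoot (the B-condition). Their theorem says that the limit then lies in the target set almost surely, and that the control tends to $-\infty$ if the A-condition also holds on the target set. This paper proves the whole theorem with one inequality for each condition. The first is a decomposition by first occurrence, and the second is a one-step bound followed by Fatou's lemma. No sequence of stopping times, stopped submartingale or integrability of the control is needed.

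**Keywords**

Self-adaptation, Stochastic Lyapunov function, Supermartingale, Almost sure convergence.

## 1 Self-adaptation and the limit of a Lyapunov function

A self-adaptive evolutionary algorithm carries its own step size. In the simplest version, the state at time $t$ is a search point $x_t$ together with a step size $x_t^*>0$, and a generation has two stages.

REPLICATION. The parent produces $M$ offspring. Each receives a randomly rescaled step size and a search point displaced at random on that scale.

SELECTION. The offspring with the best search point becomes the new parent and keeps its step size.

Suppose that a nonnegative function $V_t$ of the state measures the distance from the optimum and is a supermartingale. Then $V_t$ converges, but its limit need not be the optimal value, because the step size might collapse too early. Semenov and Terkel (2003, Theorem 2.1) gave conditions on $V_t$ and a control process $V_t^*$ that exclude this. In the algorithm above, $V_t^*=\ln x_t^*$. Their theorem is the subject of this paper.

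The same authors wrote an earlier note on the convergence set of a stochastic Lyapunov function (Semenov and Terkel, 1984). We have not seen that note, and we know of no later proof of the theorem, so our comparisons are with the proof of 2003. A different approach to self-adaptation, through Markov chains, was developed by Auger (2005) for the sphere function.

## 2 Convergence Theory

We keep the plan of Semenov and Terkel (2003). The A-condition forces $V_t^*\to-\infty$, the B-condition forbids it, and a countable covering makes both statements global. Bandeira et al. (2014) use a similar plan for the radius of a randomized trust-region method.

What changes is the proof of each half, and both devices used are classical. The first is the principle that infinitely many chances, each of conditional probability at least $p>0$, cannot all be missed (see Chung, 1974, Section 9.5). The second is to set a nonnegative process to zero when it leaves a region. This is customary in proofs of the criterion of Foster (1953); see, for example, Bénard and de Saxcé (2021, Lemma 2.4).

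Let $(V_t)$ and $(V_t^*)$ be real-valued processes adapted to a filtration $(\mathcal A_t)$ on a probability space $(\Omega,\mathcal A,P)$. The values of $V_t$ lie in a closed set $U\subset\mathbb R$. We write $P_t$ and $E_t$ for probability and expectation given $\mathcal A_t$, and $\chi$ for an indicator. A statement holds almost surely (a.s.) on a set if it holds at all points of that set outside an event of probability zero.

We use two textbook results (Neveu, 1975; Williams, 1991).

* *Doob's theorem.* A supermartingale bounded from below converges a.s. to a finite limit.
* *Conditional Fatou lemma.* If $W_t\ge0$, then $E_n(\liminf_t W_t)\le\liminf_t E_n(W_t)$ a.s.

We also use the following observation about a real random variable $V_\infty$ and a set $G\subset\mathbb R$.

LOCALIZATION. To prove a statement a.s. on $\{V_\infty\in G\}$, it suffices to find for each $v\in G$ a $\delta>0$ such that it holds a.s. on $\{|V_\infty-v|<\delta\}$. Indeed, countably many of the intervals $(v-\delta,v+\delta)$ already cover $G$.

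DEFINITION 2.1. *The pair $(V_t,V_t^*)$ satisfies the A-condition on $G\subset U$ if, for every $v\in G$ and $h\in\mathbb R$, there are $\delta>0$ and $p>0$ such that, for all $t$,*

$$P_t\{|V_{t+k}-V_t|>\delta\text{ for some }k\ge1\}\ \ge\ p\qquad\text{a.s. on }D_t=\{|V_t-v|<\delta,\ V_t^*>h\}.$$

This is the original definition, with $p$ a positive lower bound for the infimum that appears there.

PROPOSITION 2.1. *Suppose that $V_t$ converges a.s. to a finite limit $V_\infty$ and that the A-condition holds on $G$. Then $V_t^*\to-\infty$ a.s. on $\{V_\infty\in G\}$.*

PROOF: Fix $h\in\mathbb R$ and $v\in G$, and take $\delta$, $p$ and $D_t$ from Definition 2.1. Put

$$O_n=\{|V_j-V_k|>\delta\text{ for some }j,k\ge n\}.$$

These events decrease and $(V_t)$ is a.s. a Cauchy sequence, so $P(O_n)\to0$.

Fix $n$. For $t\ge n$, let $F_t\in\mathcal A_t$ be the event that $D_t$ is the first of $D_n,D_{n+1},\dots$ to occur. The $F_t$ are disjoint, and the A-condition gives $P_t(O_n)\ge p$ a.s. on $F_t$. Hence

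$$P(O_n)\ \ge\ \sum_{t\ge n}P(O_n\cap F_t)\ \ge\ p\sum_{t\ge n}P(F_t)\ =\ p\,P\Big(\bigcup_{t\ge n}D_t\Big).\tag{2.1}$$

Letting $n\to\infty$ shows that a.s. only finitely many $D_t$ occur. So $V_t^*\le h$ for all large $t$, a.s. on $\{|V_\infty-v|<\delta\}$. By localization the same holds a.s. on $\{V_\infty\in G\}$. Now take $h=-1,-2,\dots$ □

DEFINITION 2.2. *The pair $(V_t,V_t^*)$ satisfies the B-condition on $G\subset U$ if, for every $v\in G$, there are $\delta>0$ and $h,c\in\mathbb R$ such that, for all $t$,*

$$
\begin{aligned}
&(1)\quad E_t(V_{t+1}^*)\ \ge\ V_t^*,\\
&(2)\quad E_t\big(V_{t+1}^*\,\chi\{V_{t+1}^*\ge h\}\big)\ \le\ c\,P_t\{V_{t+1}^*\ge h\}
\end{aligned}
$$

*a.s. on $B_t=\{|V_t-v|<\delta,\ V_t^*<h\}$.*

The original definition has a strict inequality in (1), so it implies this one. We do not assume that $V_t^*$ is integrable. On $B_t$, inequality (2) makes the conditional mean of the positive part of $V_{t+1}^*$ finite, and (1) then does the same for the negative part.

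PROPOSITION 2.2. *Suppose that $V_t$ converges a.s. to a finite limit $V_\infty$ and that the B-condition holds on $G$. Then $V_t^*\not\to-\infty$ a.s. on $\{V_\infty\in G\}$.*

PROOF: Fix $v\in G$, and take $\delta$, $h$, $c$ and $B_t$ from Definition 2.2. Increasing $c$ preserves (2), so we may assume $c\ge h$. Inequality (2) says that $(c-V_{t+1}^*)\chi\{V_{t+1}^*\ge h\}$ has nonnegative conditional mean on $B_t$. Adding this term and then using (1), we get

$$E_t\big((c-V_{t+1}^*)\,\chi\{V_{t+1}^*<h\}\big)\ \le\ E_t(c-V_{t+1}^*)\ \le\ c-V_t^*\qquad\text{a.s. on }B_t.\tag{2.2}$$

For $t\ge n$ put

$$W_t^{n}=(c-V_t^*)\,\chi(B_n\cap\dots\cap B_t)\ \ge\ 0.$$

Since $B_{t+1}\subset\{V_{t+1}^*<h\}$ and $c\ge h$, multiplying (2.2) by $\chi(B_n\cap\dots\cap B_t)$ gives $E_t(W_{t+1}^n)\le W_t^n$. Thus $E_n(W_t^n)\le W_n^n$ for all $t\ge n$, and Fatou's lemma gives

$$E_n\big(\liminf_t W_t^n\big)\le W_n^n<\infty .$$

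So a.s. there is no $n$ for which $W_t^n\to\infty$.

But on a path with $|V_\infty-v|<\delta$ and $V_t^*\to-\infty$, all the events $B_t$ occur from some time $n$ on, and then $W_t^n=c-V_t^*\to\infty$. Such paths therefore have probability zero. Localization completes the proof. □

THEOREM 2.1 (Semenov and Terkel). *Let $(V_t)$ be a supermartingale, bounded from below, with values in a closed set $U\subset\mathbb R$. Let $(V_t^*)$ be an adapted real-valued process, and let $\Gamma\subset U$. If the A- and B-conditions hold on $U\setminus\Gamma$, then a.s. $\lim_tV_t$ exists and belongs to $\Gamma$. If the A-condition holds on $U$, then $V_t^*\to-\infty$ a.s.*

PROOF: By Doob's theorem, $V_t$ has a finite limit $V_\infty$ a.s., and $V_\infty\in U$ because $U$ is closed. For $G=U\setminus\Gamma$, Propositions 2.1 and 2.2 give opposite conclusions a.s. on $\{V_\infty\in G\}$, so this set is null. The second statement is Proposition 2.1 with $G=U$. □

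## 3 Concluding Remarks

1. To use the A-condition, Semenov and Terkel (2003) follow the process through repeated attempts to move. This takes a recursively defined sequence of stopping times, a finite waiting period for each attempt, a summable family of exceptional probabilities and a geometric estimate. Inequality (2.1) replaces all of this. Since $V_t$ is already known to converge, even one late move is unlikely, and only the first attempt after time $n$ has to be examined.

2. To use the B-condition, they stop $V_t^*$, show that the stopped process is a submartingale, bound its positive part and obtain a contradiction from its negative part. The stopped process retains the overshoot above $h$, which then has to be estimated. In (2.2) the control is measured from $c$, so that inequality (2) is exactly the statement that the overshoot term can be discarded. What remains is nonnegative, and Fatou's lemma applies directly.

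3. The supermartingale property was used only to obtain the limit $V_\infty$. Theorem 2.1 therefore holds for every adapted $U$-valued process $(V_t)$ that converges a.s. to a finite limit.

4. Applying the theorem to a particular algorithm still requires checking its hypotheses. In their example, Semenov and Terkel (2003) checked the supermartingale inequality by Monte Carlo simulation. They did the same for the drift inequality behind their separate estimate of the convergence velocity. Those numerical steps are not part of Theorem 2.1, and we make no claim about them.
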